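# Sum-of-Squares densities approximate smooth densities to order seven

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum-of-Squares (SoS) densities are convenient building blocks for transport maps, because they are fitted by convex programming and have explicit Knothe–Rosenblatt maps. We determine how fast they approximate an arbitrary smooth density, with no assumption on its zeros or on its square root. In every dimension $d\ge3$, features of degree $p$ give the rate $p^{-7}$, up to an arbitrarily small loss in the exponent, and the exponent 7 cannot be improved. This holds in total variation and in every $\alpha$-divergence with $\alpha>0$. In comparison, the square of a single polynomial has order at most 3, and the known optimal bounds in the uniform norm give order 4. More generally, the order in $L^q$ is exactly $4+3/q$. The proof shows that the leading obstruction to being a sum of squares is confined, uniformly at every scale, to a neighbourhood of a set of codimension three. In total variation, the rate is attained by one semidefinite program using $O(p^d)$ evaluations of the unnormalized density.

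## 1 Introduction

Many sampling methods represent a target density $\pi$ as the image of a reference density under a transport map. A convenient way to obtain such a map is to approximate $\pi$ by a nonnegative surrogate and to take the exact Knothe–Rosenblatt (KR) map of that surrogate [2, 3, 4]. The map is then as accurate as the surrogate. In [3, 4] the surrogate is built from the square of one polynomial. Zanger, Zahm, Cui and Schreiber [1], building on [5], use instead
$$g(x)=\Phi(x)^\top A\,\Phi(x),\qquad A\succeq0, \tag{1}$$
where $\Phi$ is a basis of the polynomials of degree at most $p$. They fit $A$ by minimizing an $\alpha$-divergence, which is a convex problem, and compose the resulting maps.

The convergence theorem of [1] assumes that each fit reduces the divergence by a fixed factor. The rates quoted in support of this come from single squares and require $\sqrt\pi$ to be smooth [4]. The rates of [6] similarly require $\pi$ to be a sum of squares of smooth functions. Neither condition follows from the smoothness of $\pi$. The higher derivatives of $\sqrt\pi$ are uncontrolled wherever $\pi$ is small, for example between two modes. This leaves two basic questions. How fast does (1) approximate a general smooth density? Does a matrix $A$ of rank greater than one improve the rate?

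The available tools give the rate $p^{-4}$. Fefferman and Phong [7] showed that a nonnegative $C^{3,1}$ function is a sum of squares of $C^{1,1}$ functions, which yields this rate for the squared Hellinger distance. Their regularity cannot be improved in general [8, 9]. It was recently announced in [10], with machine-checked proofs, that a nonnegative polynomial on the cube becomes a weighted sum of squares of degree $2p$ after adding a constant of size $O(p^{-4})$, and that this exponent is sharp. The same exponent is obtained on the torus in [11]. All these results measure the error at the worst point, whereas a divergence integrates it.

Our first contribution is the upper bound $p^{-7+\eta}$ on the integrated error, for every smooth density and every $\eta>0$. The approximant lies above the target, and its rank is bounded independently of $p$. For a target of class $C^s$, with $s$ even, we obtain every exponent below $7-12/s$, which improves on 4 as soon as $s>4$.

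Our second contribution is a matching lower bound in every dimension $d\ge3$. The same argument limits a single square to order 3. Passing from squares to sums of squares therefore more than doubles the order of convergence, but the order remains finite.

Our third contribution is to transfer the upper bound to the transport maps of [1], and to attain it in total variation with a number of density evaluations proportional to the number of features.

The exponent arises as follows. Polynomials of degree $p$ resolve balls of radius $h\approx1/p$. On such a ball, a smooth nonnegative function can be at distance $h^4$ from the sums of squares. We show that, up to small losses, errors larger than $h^5$ occupy volume at most $h^3$, and all other significant errors occupy volume at most $h^2$. Both contributions equal $h^7$.

The argument uses several existing ideas. The dimension reduction in Proposition 3 is that of [7], and we combine it with Hilbert's theorem on quartics [12]. The derivative bounds in Proposition 4 use a device of Gromov [13] and of Kurdyka and Pawłucki [14]. A qualitative precursor of the codimension count is Delzell's theorem that the bad points of a nonnegative polynomial have codimension at least three [15]. Nonnegative polynomials that are not sums of squares, such as that of Choi and Lam [16], serve as obstructions in [8, 10, 11], and our counterexample is assembled from rescaled copies in the manner of [8].

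Section 2 fixes the notation and Section 3 states the main results. Section 4 develops the local estimates, and Section 5 gives the consequences for transport maps. The longer proofs are in Appendix A.

## 2 Sum-of-Squares densities and $\alpha$-divergences

Let $\mathcal X=[-1,1]^d$, with uniform reference density $\mu$. We write $\Sigma_p$ for the cone of functions (1). Its elements are the functions $|F|^2$, where $F$ is a vector of real polynomials of total degree at most $p$. A matrix $A$ of rank $r$ gives a sum of $r$ squares. The cone $\Sigma_p$ is closed, and so is its subset of sums of at most $r$ squares, because $\int g\,d\mu=\operatorname{trace}A$ in an orthonormal basis.

Some smooth densities on $\mathcal X$, such as $1-x_1^2$, have no smooth nonnegative extension to $\mathbb R^d$. For these we use a relaxation of the kind suggested in [1, Remark 1]:
$$\Sigma_p^+=\Big\{\sum_{I\subset\{1,\dots,d\}}\sigma_I(x)\prod_{i\in I}(1-x_i^2)\;:\;\sigma_I\in\Sigma_{p-|I|}\Big\}\supset\Sigma_p ,$$
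where terms with $|I|>p$ are omitted. This cone is also parametrized linearly by positive semidefinite matrices. Its elements are polynomials, so their KR maps remain explicit. The number of squares of an element is the total over all $I$.

For $\Omega=\mathcal X$ or $\Omega=\mathbb R^d$, let $\mathcal F^s(\Omega)$ be the set of nonnegative $C^s$ functions on $\Omega$ whose partial derivatives of orders $0,\dots,s$ are bounded by 1.

As in [1], the $\alpha$-divergence between unnormalized densities is
$$\mathrm D_\alpha(f\|g)=\int_{\mathcal X}\phi_\alpha\Big(\frac fg\Big)\,g\,dx,\qquad \phi_\alpha(t)=\frac{t^\alpha-1}{\alpha(\alpha-1)}-\frac{t-1}{\alpha-1},$$
with $\phi_1(t)=t\log t-t+1$. Up to constant factors, $\alpha=1/2$, $1$ and $2$ give the squared Hellinger distance, the Kullback–Leibler divergence and the $\chi^2$-divergence. We consider only $\alpha>0$. For $\alpha\le0$, the divergence is infinite whenever $f$ vanishes on an open set and $g$ is a nonzero polynomial.

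**Property 1.** *Let $\alpha>0$, $f\ge0$, and $g>0$ almost everywhere.*

1. *$\mathrm D_\alpha(f\|g)\ge c_\alpha\int(\sqrt f-\sqrt g)^2$ for some $c_\alpha>0$.*
2. *If $g\ge f$, then $\mathrm D_\alpha(f\|g)\le\alpha^{-1}\int(g-f)$.*
3. *If $\alpha<1$, then $\mathrm D_\alpha(f\|g)\le\|f-g\|_{L^1}/\min\{\alpha,1-\alpha\}$.*

*Proof.* The ratio $\phi_\alpha(t)/(\sqrt t-1)^2$ extends to a positive continuous function on $(0,\infty)$, with positive or infinite limits at both ends. This gives the first claim. The function $\phi_\alpha$ is convex with $\phi_\alpha(0)=1/\alpha$ and $\phi_\alpha(1)=0$, so $\phi_\alpha(t)\le(1-t)/\alpha$ on $[0,1]$. If $\alpha<1$, we also have $\phi_\alpha'\le1/(1-\alpha)$. These give the other two claims. ∎

We write $a\lesssim b$ for $a\le Cb$. Constants may depend on the dimension, on the exponents, and on the bounds that define the class of functions considered. They do not depend on the individual function, on $p$, or on any length scale. Balls $B(x,h)$ are closed.

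## 3 Order of approximation of SoS densities

**Theorem 1 (Upper bound).** *Let $d\ge1$, let $s\ge4$ be even, and let $\eta>0$. There are $C$ and $r$, depending only on $d,s,\eta$, with the following property. For every $f\in\mathcal F^s(\mathbb R^d)$ and every $p\ge1$, there is $g\in\Sigma_p$ with at most $r$ squares such that*
$$0\le g-f\le Cp^{-4+\eta}\ \text{ on }\mathcal X,\qquad \int_{\mathcal X}(g-f)\,dx\le Cp^{-7+12/s+\eta}. \tag{2}$$
*The same holds for every $f\in\mathcal F^s(\mathcal X)$, with $g\in\Sigma_p^+$.*

The main estimate is proved in Section 4, and the proof is completed in Appendix A.3.

**Theorem 2 (Lower bound).** *Let $r\in\mathbb N\cup\{\infty\}$. Let $M$ be a nonnegative polynomial of degree $2m$ in $k\le d$ variables that is not a sum of at most $r$ squares of polynomials. For $1\le q\le\infty$, put*
$$E_{p,q}(f)=\inf\Big\{\big\|(\sqrt f-\sqrt g)^2\big\|_{L^q(\mathcal X)}:\ g\in\Sigma_p^+\text{ has at most }r\text{ squares}\Big\}.$$

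1. *For every $s$ there is $c>0$ such that $\sup_{f\in\mathcal F^s(\mathbb R^d)}E_{p,q}(f)\ge c\,p^{-2m-k/q}$ for all $p\ge1$ and all $q$.*
2. *There is a nonnegative $f\in C^\infty(\mathbb R^d)$ such that, for infinitely many $p$ and all $q$,*
$$E_{p,q}(f)\ge\frac{p^{-2m-k/q}}{\log p}.$$

*Proof.* See Appendix A.4. ∎

Given a measure of error, define the *order* of a sequence of sets $(\mathcal G_p)$ as the supremum of the exponents $\gamma$ with the following property: every nonnegative $f\in C^\infty(\mathbb R^d)$ can be approximated on $\mathcal X$ from $\mathcal G_p$ with error $O(p^{-\gamma})$.

**Corollary 1 (Exact order).** *Let $d\ge3$.*

1. *The cones $\Sigma_p$ have order exactly $7$ in $L^1$ and in $\mathrm D_\alpha$, for every $\alpha>0$.*
2. *They have order exactly $4+3/q$ in $L^q$, for $1\le q\le\infty$.*
3. *For $r\le d$, sums of at most $r$ squares have order at most $r+2$ in $L^1$ and in $\mathrm D_\alpha$. In particular, single squares have order at most $3$.*

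*The first two statements also hold for $\Sigma_p^+$, where $f$ may be any smooth nonnegative function on $\mathcal X$.*

*Proof.* For any $s$, a smooth target belongs to $\mathcal F^s$ after multiplication by a cutoff and a constant. Apply Theorem 1 with $s$ large and $\eta$ small. Property 1 and the inequality $\|v\|_{L^q}\le\|v\|_{L^\infty}^{1-1/q}\|v\|_{L^1}^{1/q}$ show that the orders are at least as claimed.

The Choi–Lam polynomial
$$M=1+x_1^2x_2^2+x_2^2x_3^2+x_3^2x_1^2-4x_1x_2x_3$$
is nonnegative and is not a sum of squares [16]. Theorem 2 with $m=2$, $k=3$ and $r=\infty$ gives the reverse inequalities, by Property 1 and because $|f-g|\ge(\sqrt f-\sqrt g)^2$.

For the third statement, take $M=1+x_1^2+\dots+x_r^2$. Its homogenization is a quadratic form of rank $r+1$, so it is not a sum of $r$ squares. ∎

**Remark 1 (Low dimensions).** For $d=1$ the order is infinite, by the classical theorems of Jackson and Fejér–Riesz. For $d=2$, Theorem 1 and Theorem 2 applied to the Motzkin sextic (see [16]) place the order in $L^1$ and $\mathrm D_\alpha$ between 7 and 8. We do not determine its exact value in that dimension.

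## 4 Local approximation using semialgebraic slices

### 4.1 The local defect

For a continuous function $f$, define
$$e_N(f,x,h)=\min_{\sigma\in\Sigma_N}\ \max_{B(x,h)}|f-\sigma| .$$
The degree $N$ will stay bounded as $h\to0$. Since $\Sigma_N$ is invariant under affine changes of variables, $e_N$ is continuous in $x$.

A family of $C^\infty$ functions on a fixed ball centred at $0\in\mathbb R^k$ is called *bounded* if each partial derivative, including that of order zero, is bounded uniformly over the ball and the family. An exponent $\gamma>0$ is called *admissible in dimension $k$* in the following cases:

| dimension | $k\le1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|
| exponent | any $\gamma$ | $\gamma<5$ | $\gamma\le4$ |

**Proposition 3 (Pointwise bound).** *Consider a bounded family of nonnegative functions in dimension $k$, and an admissible exponent $\gamma$. There are $N$ and $h_0>0$ such that $e_N(f,0,h)\lesssim h^\gamma$ for all $f$ in the family and all $h\le h_0$.*

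*Proof.* See Appendix A.1. ∎

### 4.2 Slicing along a semialgebraic set

A set has *bounded complexity* if it is a Boolean combination of a bounded number of polynomial inequalities of bounded degree. The coefficients are unrestricted. A map has bounded complexity if its graph does. We use four standard facts. The first three are in [17], applied with the coefficients as parameters, and the fourth is in [18, Chapter 5].

* **(S1)** Sets defined from sets of bounded complexity by a fixed first-order formula have bounded complexity. If $\Gamma$ is semialgebraic and nonempty, then $\dim(\overline\Gamma\setminus\Gamma)<\dim\Gamma$.
* **(S2)** If $S\subset\mathbb R^a\times\mathbb R^b$ has bounded complexity, then $S$ contains the graph of a map of bounded complexity defined on the projection of $S$ to $\mathbb R^a$.
* **(S3)** Fix $n$ and an ordering of the coordinates. A set of bounded complexity can be partitioned into a bounded number of cylindrical $C^n$ cells of bounded complexity. The partition can be chosen to respect finitely many given subsets of bounded complexity, and to make given maps of bounded complexity $C^n$ on each cell.
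* **(S4)** If $Z\subset\mathbb R^d$ has bounded complexity and $\dim Z\le d-k$, then
$$\operatorname{vol}\{x\in B(a,\delta):\operatorname{dist}(x,Z)\le t\}\lesssim t^k\delta^{d-k}.$$

Sets of negative dimension are empty, and the distance to the empty set is infinite.

The next proposition says that, along most of a set of codimension $k$, a polynomial in $d$ variables obeys the bound of Proposition 3 for dimension $k$.

**Proposition 4 (Slicing).** *Let $\mathcal P$ be a family of nonnegative polynomials on $\mathbb R^d$ with bounded degrees and bounded coefficients. Let $0\le k\le d$, let $\gamma$ be admissible in dimension $k$, and let $n\ge1$. There is $N$ with the following property.*

*Let $P\in\mathcal P$ and $0<H\le\delta\le1$. Let $Z\subset B(0,1)$ have bounded complexity and dimension at most $d-k$. Then there is a closed set $Z'\subset\overline Z$, of bounded complexity and dimension at most $d-k-1$, such that*
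$$e_N(P,z,H)\lesssim H^\gamma+(H/\delta)^n\qquad\text{for all }z\in Z\text{ with }\operatorname{dist}(z,Z')>\delta. \tag{3}$$

*Proof.* See Appendix A.2. ∎

### 4.3 Integration of the local defect

**Proposition 5.** *Let $s\ge4$ be even, let $\eta>0$, and let $Q$ be a fixed cube. There are $N$ and $h_0>0$ such that, for all $f\in\mathcal F^s(\mathbb R^d)$ and $h\le h_0$,*
$$\sup_xe_N(f,x,h)\lesssim h^4,\qquad\int_Qe_N(f,x,h)\,dx\lesssim h^{7-12/s-\eta}.$$

*Proof.* We may assume $\eta\le1/8$, and it suffices to prove the bound with $18\eta$ in place of $\eta$. Put $H_k=h^{1-k\eta}$ for $k=0,\dots,3$. Take $h$ so small that $H_{k+1}\ge3H_k$.

*Step 1: polynomials.* Let $P\in\mathcal P$, with $\mathcal P$ as in Proposition 4. Set $Z_0=B(0,1)$. For $k=0,1,2$, let $Z_{k+1}$ be the set obtained by applying Proposition 4 to $Z_k$ with
$$H=3H_k,\qquad\delta=H_{k+1},\qquad n\ge7/\eta,\qquad\gamma=\begin{cases}8,&k\le1,\\5-\eta,&k=2.\end{cases}$$
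If $Z_k$ is empty, take $Z_{k+1}$ empty. Each $Z_k$ is closed, has bounded complexity, and has dimension at most $d-k$.

Given $x\in B(0,1)$, let $k\le3$ be the largest index with $\operatorname{dist}(x,Z_k)\le2H_k$. If $k=3$, we use the bound $e_N(P,x,h)\lesssim h^4$ from Proposition 3. Otherwise, pick $z\in Z_k$ with $|x-z|\le2H_k$. Then
$$B(x,h)\subset B(z,3H_k),\qquad\operatorname{dist}(z,Z_{k+1})>2H_{k+1}-2H_k\ge H_{k+1},$$
so (3) applies. Since $H_1^8\le h^7$ and $H_2^{5-\eta}\le h^{5-11\eta}$, we obtain
$$e_N(P,x,h)\lesssim h^7+h^{5-11\eta}\,\mathbf 1_{\{\operatorname{dist}(x,Z_2)\le2H_2\}}+h^4\,\mathbf 1_{\{\operatorname{dist}(x,Z_3)\le2H_3\}}. \tag{4}$$

*Step 2: polynomial models of $f$.* For $a\in\mathbb R^d$, let $P_a$ be the Taylor polynomial of $f$ at $a$ of degree $s-1$, plus $C|x-a|^s$. This is a polynomial because $s$ is even. For a suitable $C$,
$$0\le P_a(x)-f(x)\lesssim|x-a|^s\qquad\text{on }\mathbb R^d. \tag{5}$$
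The polynomials $P_a(a+\cdot)$ thus form a family $\mathcal P$ as in Step 1. Taking $a=x$ and using Proposition 3 gives $e_N(f,x,h)\lesssim h^4$.

*Step 3: level sets.* Let $h^{7-12/s}\le t\le h^4$ and $R=t^{1/s}$. Since $4\le7-12/s\le s$, we have $h\le R\le1$. Cover $Q$ by $O(R^{-d})$ balls $B(a,R)$. On each of them, (5) gives
$$e_N(f,x,h)\le e_N(P_a,x,h)+Ct .$$
Let $V(t)$ be the volume of $\{x\in Q:e_N(f,x,h)>C_1t\}$, for a large constant $C_1$.

By (4), the part of this set in $B(a,R)$ lies within $2H_3$ of the set $a+(Z_2\cup Z_3)$ associated with $P_a(a+\cdot)$. By (S4), $V(t)\lesssim(H_3/R)^2$. For $t\le h^{5-11\eta}$, this gives
$$tV(t)\lesssim t^{1-2/s}h^{2-6\eta}\le h^{7-10/s-17\eta}.$$
For $t>h^{5-11\eta}$, only the neighbourhood of $Z_3$ contributes. Then $V(t)\lesssim(H_3/R)^3$, and
$$tV(t)\lesssim t^{1-3/s}h^{3-9\eta}\le h^{7-12/s-9\eta}.$$
Finally, sum over the $O(\log(1/h))$ levels $t=2^jh^{7-12/s}\le h^4$ with $j\ge0$. Since $e_N\lesssim h^4$,
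$$\int_Qe_N(f,x,h)\,dx\lesssim h^{7-12/s}+\sum_ttV(t)\lesssim h^{7-12/s-18\eta}.\qquad∎$$

## 5 Transport maps from smooth densities

In this section $f\in\mathcal F^s(\mathcal X)$, where $s\ge4$ is even, and $0<\gamma<7-12/s$. We write $Z_f=\int_{\mathcal X}f>0$ and $\pi=f/Z_f$. If $f\in\mathcal F^s(\mathbb R^d)$, the results also hold with $\Sigma_p$ in place of $\Sigma_p^+$.

### 5.1 Variational estimation using $\alpha$-divergence

**Corollary 2.** *Let $\alpha>0$, let $g$ minimize $\mathrm D_\alpha(f\|\cdot)$ over $\Sigma_p^+$, and let $\mathcal Q$ be the KR map from $\mu$ to $g/Z_g$. There is $C=C(d,s,\gamma,\alpha)$ such that*
$$\mathrm D_\alpha(\pi\|\mathcal Q_\sharp\mu)\le Cp^{-\gamma}/Z_f$$
*whenever the right-hand side is at most 1.*

*Proof.* Theorem 1 and Property 1 give $\mathrm D_\alpha(f\|g)\lesssim p^{-\gamma}$. Hence
$$\big(\sqrt{Z_f}-\sqrt{Z_g}\big)^2\le\int(\sqrt f-\sqrt g)^2\lesssim p^{-\gamma}.$$
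If $C$ is large, the hypothesis forces $1/2\le Z_g/Z_f\le2$. The claim now follows from the identity
$$\mathrm D_\alpha(f\|g)=Z_f^\alpha Z_g^{1-\alpha}\,\mathrm D_\alpha(\pi\|g/Z_g)+Z_g\,\phi_\alpha(Z_f/Z_g)$$
of [1, Section 2], whose last term is nonnegative. ∎

**Remark 2 (Sequential maps).** Layer $\ell$ of the scheme in [1] fits the pullback of the bridging density $\pi^{(\ell)}$ by the earlier layers. Suppose that this pullback is normalized and has $C^s$ norm at most $B$. Divergences are invariant under transport, so Corollary 2 bounds the error after layer $\ell$ by $CBp^{-\gamma}$, once this quantity is at most 1. The contraction assumed in [1, Assumption 2] then holds at that layer, with factor $\omega$, whenever the error before the layer is at least $CBp^{-\gamma}/\omega$. No lower bound on the pullback density is needed. We do not estimate $B$ here.

### 5.2 Estimation from point evaluations

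Let $J=40p$. For a function $v$ on $\mathcal X$, put
$$\|v\|_J=\Big(\frac\pi J\Big)^d\sum_{\theta\in\frac{2\pi}J\{1,\dots,J\}^d}|v(\cos\theta)|\prod_{i=1}^d|\sin\theta_i| .$$
Here $\pi$ is the number, and the cosine acts on each coordinate. Minimizing $\|f-g\|_J$ over $g\in\Sigma_p^+$ is a semidefinite program that uses at most $(40p)^d$ values of $f$.

**Corollary 3.** *Every minimizer $\hat g$ satisfies $\|f-\hat g\|_{L^1(\mathcal X)}\lesssim p^{-\gamma}$. Hence $\mathrm D_\alpha(f\|\hat g)\lesssim p^{-\gamma}$ for $0<\alpha<1$.*

*Proof.* Let $T$ be a univariate trigonometric polynomial of degree at most $2p+1$. The $J$-point Riemann sum of $|T|$ differs from $\int|T|$ by at most $(2\pi/J)\int|T'|$. By Bernstein's inequality $\int|T'|\le(2p+1)\int|T|$ (see [19]), this is at most $\frac12\int|T|$.

Apply this in each variable to $P(\cos\theta)\prod_i\sin\theta_i$. It shows that $\|P\|_J$ and $\|P\|_{L^1(\mathcal X)}$ agree within a factor $2^d$ for all polynomials $P$ of degree at most $2p$.

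By Jackson's theorem [19], one such $P$ satisfies $\|f-P\|_{L^\infty}\lesssim p^{-s}$. With $g$ from Theorem 1,
$$\|f-\hat g\|_{L^1}\lesssim p^{-s}+\|P-\hat g\|_J\lesssim p^{-s}+\|f-g\|_J\lesssim p^{-s}+\|P-g\|_{L^1}\lesssim p^{-\gamma}.$$
The second claim follows from Property 1. ∎

For a smooth target, total variation error $\varepsilon$ is therefore reached with $O(\varepsilon^{-d/7-\eta})$ features and density evaluations. By Theorem 2, a single square needs at least $c\,\varepsilon^{-d/3}$ features of the form (1) in the worst case.

## 6 Conclusion and Outlook

We have shown that SoS densities have order of approximation exactly seven in every dimension $d\ge3$, against at most three for single squares. The result covers all smooth targets and all $\alpha$-divergences with $\alpha>0$. It shows that the matrix parametrization of [1] improves the rate of convergence, in addition to making the fit convex.

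Our results leave several points unsettled. We have not fixed the order in dimension two, and we do not know whether the exponent $7-12/s$ is optimal for $4<s<\infty$. We have not tracked how the constants and the rank depend on $d$. Finally, Corollary 3 uses a deterministic $L^1$ objective, and it would be useful to know whether a discretized $\alpha$-divergence can attain the same rate with $O(p^d)$ evaluations.

## Appendix A Proofs

### A.1 Proof of Proposition 3

After multiplying by a fixed cutoff equal to 1 near the origin, we may assume that the functions are defined on $\mathbb R^k$, with uniformly bounded derivatives of each order. Let $T_j$ be the Taylor polynomial of $f$ of degree $j$ at 0.

The case $k=0$ is trivial. For $k=1$, choose $N$ with $2N\ge\gamma$. For large $C$, the polynomial $T_{2N-1}+Cx^{2N}$ is at least $f$ on $\mathbb R$. It is therefore nonnegative, hence a sum of two squares, and it differs from $f$ by $O(h^{2N})$ on $[-h,h]$.

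For $k\ge2$ we use induction on $k$.

*Step 1: rescaling.* Let
$$\rho=\max\big\{h,\ f(0)^{1/4},\ \|\nabla^2f(0)\|^{1/2}\big\}\lesssim1 ,$$
where the Hessian is measured in the operator norm. For $|x|\le\rho$,
$$0\le f(x)\le f(x)+f(-x)\le2f(0)+x^\top\nabla^2f(0)\,x+C|x|^4\lesssim\rho^4. \tag{6}$$
The functions $\tilde f(u)=\rho^{-4}f(\rho u)$ are thus uniformly bounded on $B(0,1)$, and so are their derivatives of each order $j\ge4$. It follows that their cubic Taylor polynomials are bounded, and hence so are the derivatives of lower order. So the $\tilde f$ form a bounded family.

*Step 2: dimension reduction.* We claim that, for every $\gamma'$ admissible in dimension $k-1$, there is $N$ with
$$e_N(f,0,h)\lesssim\rho^4(h/\rho)^{\gamma'}. \tag{7}$$
If $h/\rho$ exceeds a small fixed constant, (7) follows from (6) with $\sigma=0$. Otherwise $\max\{\tilde f(0),\|\nabla^2\tilde f(0)\|\}=1$. We show that then, after a rotation and on a ball of fixed radius,
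$$\tilde f(u)=G(u)^2+\psi(u'),\qquad u'=(u_1,\dots,u_{k-1}), \tag{8}$$
where $G$ and $\psi\ge0$ range over bounded families.

Let $\tau>0$ be a small constant. If $\tilde f(0)\ge\tau^4$, take $G=\tilde f^{1/2}$ and $\psi=0$.

Suppose that $\tilde f(0)<\tau^4$. For unit vectors $\theta$, the inequalities $\tilde f(\pm\tau\theta)\ge0$ and $\tilde f(\pm\tau^2\theta)\ge0$ give
$$\nabla^2\tilde f(0)\succeq-C\tau^2I,\qquad|\nabla\tilde f(0)|\le C\tau^2 .$$
For small $\tau$, the Hessian therefore has the eigenvalue 1, and we rotate so that $\partial_k^2\tilde f(0)=1$. There is $c>0$, independent of $\tau$, such that $\partial_k^2\tilde f\ge1/2$ for $|u'|,|u_k|\le c$. If $\tau$ and $|u'|$ are below a suitable constant, then $|\partial_k\tilde f(u',0)|\le c/4$. So $\partial_k\tilde f(u',\cdot)$ has a unique zero $Y(u')$ in $[-c,c]$, and $|Y|\le c/2$. By the implicit function theorem, the functions $Y$ form a bounded family. Taylor's formula now gives (8) with $\psi(u')=\tilde f(u',Y(u'))$ and
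$$G(u)=(u_k-Y)\Big(\int_0^1(1-t)\,\partial_k^2\tilde f\big(u',Y+t(u_k-Y)\big)\,dt\Big)^{1/2}.$$
The integral is at least $1/4$, so the functions $G$ form a bounded family.

In (8), replace $G$ by its Taylor polynomial of degree $\lceil\gamma'\rceil$ and apply the induction hypothesis to $\psi$. This gives $e_N(\tilde f,0,h/\rho)\lesssim(h/\rho)^{\gamma'}$, which is (7). For $k\ge3$, the choice $\gamma'=4$ completes the proof.

*Step 3: the plane.* Let $k=2$ and $\gamma<5$. If $\rho\ge h^{\gamma/5}$, then $h/\rho\le h^{1-\gamma/5}$, and (7) with $\gamma'$ large gives the result. For the remaining case $\rho<h^{\gamma/5}$, it suffices to prove that $e_2(f,0,h)\lesssim\rho^5$.

For a large constant $C_0$, the polynomial $S=T_5+C_0|x|^6$ is at least $f$ on $\mathbb R^2$. By (6), $S\lesssim\rho^4$ on $B(0,\rho)$. On each line through the origin, with unit direction $\theta$, it is a sum of two squares:
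$$S(t\theta)=|a_0+a_1t+a_2t^2+a_3t^3|^2,\qquad a_j\in\mathbb R^2 .$$
The leading coefficient gives $|a_3|^2=C_0$. The vector cubic is $O(\rho^2)$ on $[-\rho,\rho]$, so $|a_0|\lesssim\rho^2$ and $|a_1|\lesssim\rho$. Keeping the terms of degree at most four, we find
$$T_4(t\theta)=|a_0+a_1t+a_2t^2|^2+2(a_0\cdot a_3)\,t^3+2(a_1\cdot a_3)\,t^4\ge-C(\rho^5+\rho t^4),$$
because $\rho^2|t|^3\le\rho^5+\rho t^4$. The constant $C$ does not depend on $\theta$. Hence
$$\sigma=T_4+C(\rho^5+\rho|x|^4)$$
is a nonnegative polynomial of degree at most four in two variables. By Hilbert's theorem [12], every such polynomial is a sum of squares of quadratics. On $B(0,h)$ we have $|f-\sigma|\lesssim h^5+\rho^5+\rho h^4\lesssim\rho^5$. ∎

### A.2 Proof of Proposition 4

We may assume that $H$ and $H/\delta$ are below a small constant, since otherwise $\sigma=0$ gives (3). Put $\ell=d-k$ and $K=d+1$. If $\ell=0$, Proposition 3 gives (3) with $Z'=\emptyset$, so let $\ell\ge1$. When $k=0$, the variables $y$ and $v$ below are absent.

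*Step 1: graphs of bounded slope.* By (S3), $Z$ is a union of a bounded number of $C^1$ manifolds. Place those of dimension less than $\ell$ in $Z'$.

At each point of the others, some $\ell\times\ell$ minor of a basis matrix of the tangent space is largest in absolute value. Split each manifold according to the first such minor. On each part, order the coordinates as $(w,y)\in\mathbb R^\ell\times\mathbb R^k$, with $w$ corresponding to that minor. Decompose the part into $C^1$ cells for this ordering, and again place the cells of dimension less than $\ell$ in $Z'$.

The projection onto $w$ is an immersion on each remaining cell. Such a cell is therefore a graph
$$\Gamma=\{(w,Y(w)):w\in U\}$$
over an open set $U\subset\mathbb R^\ell$. By Cramer's rule, $|\partial Y_i/\partial w_j|\le1$. The number and complexity of these graphs are bounded.

*Step 2: a sum of squares on each slice.* The functions $y\mapsto P(w,Y(w)+y)$ are nonnegative and belong to a bounded family in dimension $k$ that depends only on $\mathcal P$. By Proposition 3, for each $w\in U$ there is a vector $G_w$ of polynomials on $\mathbb R^k$, of fixed length and of degree at most $N_0$, such that
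$$\Big|P\big(w,Y(w)+KHv\big)-|G_w(v)|^2\Big|\le CH^\gamma\qquad\text{for }|v|\le1. \tag{9}$$
In particular, $G_w$ is bounded on the unit ball, so its coefficients are bounded.

Condition (9) is a first-order condition on $w$ and the coefficients of $G_w$, in which $P$, $H$ and the number $CH^\gamma$ enter only as coefficients. By (S1) and (S2), we can choose the map $w\mapsto G_w$ with bounded complexity.

*Step 3: the exceptional set.* By (S1) and (S3), there is an open set $U'\subset U$ of bounded complexity, with $\dim(U\setminus U')<\ell$, that has two properties:

* The components of $Y$ and the coefficients of $G_w$ are $C^{n+2}$ on $U'$.
* Each of their partial derivatives of order at most $n+2$ has locally constant sign on $U'$, where zero counts as a sign.

Let $\Gamma'$ be the graph of $Y$ over $U'$. For every $\Gamma$, add $\overline\Gamma\setminus\Gamma'$ to $Z'$, and then replace $Z'$ by its closure. By (S1), $Z'$ has bounded complexity and dimension less than $\ell$.

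*Step 4: derivative bounds.* Let $z\in Z$ with $\operatorname{dist}(z,Z')>\delta$. Then $z=(w_0,Y(w_0))$ lies in some $\Gamma'$. Let $w_1$ be a point of $\mathbb R^\ell\setminus U'$ nearest to $w_0$. On the open ball of radius $|w_1-w_0|$ about $w_0$, the map $Y$ is $d$-Lipschitz, so it has a limit $y_1$ at $w_1$. The point $(w_1,y_1)$ belongs to $Z'$ and lies within $K|w_1-w_0|$ of $z$. Hence $B(w_0,\delta/K)\subset U'$, and all the signs of Step 3 are constant on this ball.

Suppose that $|\varphi|\le L$ on $B(w_0,t)$ and that $\partial_i^2\varphi$ has constant sign there. Then $\partial_i\varphi$ is monotone in $w_i$, so it lies between a backward and a forward difference quotient. Thus $|\partial_i\varphi|\le4L/t$ on $B(w_0,t/2)$.

Apply this repeatedly, starting from the coefficients of $G_w$ and from the first derivatives of $Y$, all of which are bounded. On $B(w_0,2^{-n}\delta/K)$ we obtain
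$$\|\nabla_w^jG_w\|\lesssim\delta^{-j},\qquad\|\nabla^{j+1}Y\|\lesssim\delta^{-j},\qquad0\le j\le n, \tag{10}$$
where $G_w$ is identified with its vector of coefficients.

*Step 5: a polynomial approximant.* Let $\hat G_w$ and $\hat Y$ be the Taylor polynomials at $w_0$, in the variable $w$, of $G_w$ and $Y$, of degrees $n-1$ and $n$ respectively. For $(w,y)\in B(z,H)$, put
$$v=\frac{y-Y(w)}{KH},\qquad\hat v=\frac{y-\hat Y(w)}{KH}.$$
Since $Y$ is $d$-Lipschitz, $|v|\le1$. By (10), both $|v-\hat v|$ and the coefficients of $G_w-\hat G_w$ are $O((H/\delta)^n)$. Hence
$$|G_w(v)-\hat G_w(\hat v)|\lesssim(H/\delta)^n .$$
The vector $F(w,y)=\hat G_w(\hat v)$ is a polynomial in $(w,y)$ of degree at most $N=n(N_0+1)$. By (9),
$$\big|P-|F|^2\big|\lesssim H^\gamma+(H/\delta)^n\qquad\text{on }B(z,H).\qquad∎$$

### A.3 Proof of Theorem 1

We may assume that $p$ is large, since $g=1$ handles bounded $p$. It is enough to prove (2) with a fixed multiple of $\eta$ in place of $\eta$, and with degree a fixed multiple of $p$.

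We first treat $f\in\mathcal F^s(\mathcal X)$. The function $u(\theta)=f(\cos\theta)$ is $2\pi$-periodic, and a fixed multiple of it belongs to $\mathcal F^s(\mathbb R^d)$. Write $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$.

*Step 1: gluing.* Let $b=\pi/\lceil p^{1-\eta}\rceil$ and $h=\sqrt d\,b$. Consider the grid $\theta_j=\xi+bj$ on $\mathbb T^d$, which has an even number of points in each direction. Put $\epsilon_j=e_N(u,\theta_j,h)$. By Proposition 5 and by averaging over $\xi$, we can choose $\xi$ so that
$$\epsilon_j\lesssim h^4,\qquad b^d\sum_j\epsilon_j\lesssim h^{7-12/s-\eta}.$$
Adding the constant $\epsilon_j$ to a best local approximant gives a vector $F_j$ of polynomials of degree at most $N$, of fixed length, with
$$u\le|F_j|^2\le u+2\epsilon_j\qquad\text{on }B(\theta_j,h).$$
Since $F_j$ is bounded on this ball and has bounded degree, $|\partial^\beta F_j|\lesssim h^{-|\beta|}$ there.

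Fix $\chi\in C_c^\infty((-1,1)^d)$ with $\sum_{j\in\mathbb Z^d}\chi(\cdot-j)^2=1$, and put $\chi_j=\chi((\cdot-\theta_j)/b)$. Functions $\chi_j$ whose indices agree modulo 2 have disjoint supports. Sum the $\chi_jF_j$ within each of the $2^d$ parity classes, and stack these sums into one vector $F$. Then $F$ is smooth and periodic, has a bounded number of components, and satisfies $|F|^2=\sum_j\chi_j^2|F_j|^2$. Therefore
$$0\le|F|^2-u\lesssim h^4,\qquad\int_{\mathbb T^d}(|F|^2-u)\lesssim h^{7-12/s-\eta},\qquad|\partial^\beta F|\le C_\beta h^{-|\beta|}.$$

*Step 2: trigonometric approximation.* By Jackson's theorem [19], a periodic $C^n$ function is within $C_np^{-n}$ times its $C^n$ norm of a trigonometric polynomial of degree at most $p$ in each variable. With $n\ge7/\eta$, this gives a vector $\tilde F$ of such polynomials with
$$|F-\tilde F|\lesssim(ph)^{-n}\lesssim p^{-7}.$$
For a suitable $C$, the sum of squares $G=|\tilde F|^2+Cp^{-7}$ then satisfies
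$$0\le G-u\lesssim p^{-4+4\eta},\qquad\int_{\mathbb T^d}(G-u)\lesssim p^{-7+12/s+8\eta}. \tag{11}$$

*Step 3: return to the cube.* Each component $T$ of $\tilde F$ can be written as $\sum_IT_I(\cos\theta)\prod_{i\in I}\sin\theta_i$, with polynomials $T_I$ of degree at most $dp-|I|$. The average of $T^2$ over the $2^d$ sign changes of $\theta$ is
$$\sum_IT_I(x)^2\prod_{i\in I}(1-x_i^2),\qquad x=\cos\theta .$$
The average of $G$ therefore equals $g(\cos\theta)$ for some $g\in\Sigma_{dp}^+$ with a bounded number of squares. Since $u$ is even in each variable, averaging preserves (11). Since $dx=\prod_i|\sin\theta_i|\,d\theta\le d\theta$, the bounds (2) follow.

*Step 4: removal of the weights.* Let $f\in\mathcal F^s(\mathbb R^d)$. Apply the case just proved to $2^{-s}f(2\,\cdot)$ and scale back. This gives a function $g$ satisfying (2), with weights $1-x_i^2/4$ in place of $1-x_i^2$.

The function $(1-t^2/4)^{1/2}$ is positive and analytic near $[-1,1]$. So there is a polynomial $\omega$ of degree at most $p$ with
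$$1\le\frac{\omega(t)^2}{1-t^2/4}\le1+Ce^{-cp}\qquad\text{on }[-1,1].$$
Replace each weight $1-x_i^2/4$ by $\omega(x_i)^2$. On $\mathcal X$, this increases $g$ by an amount between $0$ and $O(e^{-cp})$. The result lies in $\Sigma_{2dp}$ and has the same number of squares. ∎

### A.4 Proof of Theorem 2

Our targets depend only on $x_1,\dots,x_k$. Fixing the other variables in an element of $\Sigma_p^+$ gives an element of the same cone in $k$ variables, with no more squares. We may therefore assume that $d=k$.

*Step 1: a local obstruction.* Let $\kappa$ be the infimum of the root mean square of $\sqrt M-|G|$ on $B(0,1)$, taken over vectors $G$ of at most $r$ polynomials of degree at most $m$. The set of functions $|G|^2$ is closed and does not contain $M$, so $\kappa>0$.

Fix $a,B>0$ and $\theta_0\in\mathbb R^k$. Let $n\ge1$ and $\varepsilon=t/n$, where $t\in(0,1]$ will be chosen below. Suppose that a continuous periodic function $u\ge0$ satisfies
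$$u(\theta)=a\,\varepsilon^{2m}M\Big(\frac{\theta-\theta_0}\varepsilon\Big)\ \text{ on }B(\theta_0,\varepsilon),\qquad u(\theta)\le B(\varepsilon+|\theta-\theta_0|)^{2m}\ \text{ on }\mathbb R^k. \tag{12}$$
Let $F$ be a vector of at most $r$ trigonometric polynomials of degree at most $n$ in each variable, and put $\Delta=\|\sqrt u-|F|\|_{L^{2q}(\mathbb T^k)}$. We claim that, if $t$ is small enough in terms of $M,a,B$, then
$$\Delta^2\ge c\,n^{-2m-k/q}, \tag{13}$$
where $c>0$ depends only on $M,a,B,t$.

We may assume that $\Delta\le n^{-m-k/(2q)}$. Let $W$ be a Schwartz function whose Fourier transform equals 1 on $[-1,1]^k$, and put $W_n=n^kW(n\,\cdot)$. Then $F=F*W_n$. For $|\beta|=m+1$, it follows that
$$|\partial^\beta F|\le\sqrt u*|\partial^\beta W_n|+\big|\sqrt u-|F|\big|*|\partial^\beta W_n| .$$
By (12), the first term is $O(n^{m+1}n^{-m})$ on $B(\theta_0,1/n)$. The periodization of $|\partial^\beta W_n|$ has $L^1$ norm $O(n^{m+1})$ and $L^\infty$ norm $O(n^{m+1+k})$. By Hölder's inequality, the second term is $O(n^{m+1+k/(2q)}\Delta)$. Hence $|\partial^\beta F|\le Cn$ on $B(\theta_0,\varepsilon)$, with $C$ independent of $t$, of $q$ and of the length of $F$.

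On this ball, $F$ therefore differs from its Taylor polynomial of degree $m$ by at most $Cn\varepsilon^{m+1}=Ct\varepsilon^m$. By the definition of $\kappa$, the root mean square of $\sqrt u-|F|$ on the ball is at least $(\sqrt a\,\kappa-Ct)\varepsilon^m$. Choose $t\le\sqrt a\,\kappa/(2C)$. Jensen's inequality then gives
$$\Delta\ge\tfrac12\sqrt a\,\kappa\,\varepsilon^m\operatorname{vol}\big(B(\theta_0,\varepsilon)\big)^{1/(2q)},$$
which proves (13).

*Step 2: transfer to the cube.* Let $u\ge0$ be smooth, periodic and even in each variable, and suppose that its restriction to $[0,\pi]^k$ is supported in $[\pi/4,3\pi/4]^k$. Define
$$f(x)=\frac{u(\arccos x)}{\prod_i(1-x_i^2)}$$
on the open cube, and extend it by zero. Then $f$ is smooth and nonnegative on $\mathbb R^k$.

Let $g\in\Sigma_p^+$ have at most $r$ squares. Then $g(\cos\theta)\prod_i\sin^2\theta_i=|F(\theta)|^2$, with $F$ as in Step 1 and $n=p+1$. Moreover,
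$$\sqrt u-|F|=\big(\sqrt f-\sqrt g\big)(\cos\theta)\prod_i|\sin\theta_i| .$$
Since $|\sin\theta_i|^{2q}\le|\sin\theta_i|$, a change of variables gives
$$\Delta^2\le2^k\big\|(\sqrt f-\sqrt g)^2\big\|_{L^q(\mathcal X)}. \tag{14}$$

*Step 3: the targets.* Choose smooth bump functions $0\le\chi_j\le1$ with disjoint supports in $[\pi/4,3\pi/4]^k$, such that $\chi_j=1$ on some ball $B(\theta_j,R_j)$. Put
$$u_j(\theta)=a_j\,\chi_j(\theta)\,\varepsilon_j^{2m}M\Big(\frac{\theta-\theta_j}{\varepsilon_j}\Big),$$
extended evenly and periodically. Since $\deg M=2m$, every derivative of $u_j/a_j$ is bounded uniformly in $\varepsilon_j\in(0,1]$.

For the first statement, take $u=u_1$. Choose $a_1$ so small that $f\in\mathcal F^s(\mathbb R^k)$ for all $\varepsilon_1\le1$. Set $\varepsilon_1=t/(p+1)$, with $t\le R_1$ as in Step 1. Then (12) holds with $B$ independent of $\varepsilon_1$, and (13) and (14) give the bound.

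For the second statement, choose the $a_j>0$ so small that $\|u_j\|_{C^j}\le2^{-j}$ for all $\varepsilon_j\le1$. Then $u=\sum_ju_j$ is smooth and bounded by 1. If $\varepsilon_j\le R_j$, then $u$ satisfies (12) at $\theta_j$, with a constant $B_j$ that does not depend on any of the $\varepsilon_i$. Let $t_j\le R_j$ and $c_j$ be the corresponding constants of Step 1. Choose an increasing sequence of integers $p_j\ge2$ with
$$\log p_j\ge2^{2m+2k}/c_j,$$
and set $\varepsilon_j=t_j/(p_j+1)$. Since $p_j+1\le2p_j$, the inequalities (13) and (14) give
$$E_{p_j,q}(f)\ge\frac{p_j^{-2m-k/q}}{\log p_j}\qquad\text{for all }j\text{ and }q.\qquad∎$$
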